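# A SHORT PROOF OF THE MATCHED-CODE SEPARATION UNDER SHARED BOTTLENECKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When the bits of an output code are regressed on a shared low-rank representation, the code influences which features survive. Anonymous (2027) proved that this can happen, at every bottleneck rank, for two codes with the same spectrum, distance histograms, and binary Bayes errors. The resulting risks differ by at least $3/35$ of the available Bayes improvement. That proof follows two parameter-dependent eigenvectors through a computer-verified certificate on 401 intervals. We prove the same theorem by hand, with the same dimensions, parameter ranges, and constants. Each of our two base codes is an $8\times8$ Hadamard matrix with two entries exchanged. A permutation carries one code to the other, and the selected eigenvectors do not depend on the parameters. The separation then reduces to comparing three explicit eigenvalues, and both risks have closed forms.

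## 1 INTRODUCTION

An output code replaces a multiclass label by a vector of binary targets. Codes are usually assessed through their geometry and the difficulty of their binary tasks (Dietterich & Bakiri, 1995; Allwein et al., 2000). The main theorem of *Output Coding in Multiclass Classification under Shared Bottlenecks* (Anonymous, 2027, Theorem 4), which we call the *source paper*, shows that these summaries do not determine the risk of a rank-constrained least-squares fit.

The hard step in its proof comes from a perturbation of size $\epsilon$, which makes all classes distinct and all bits informative. This perturbation may be as large as the signal scale $\tau$, and it moves the selected eigenvectors. Their motion is controlled by stored rational witnesses, residual and inertia checks at 401 parameter values, and a Davis–Kahan bound between those values. We therefore ask: *can the codes and the signal be chosen so that the selected eigenvectors never move?*

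They can, and the proof becomes simpler in three places.

**Matching by symmetry.** Our two codes agree up to permutations of rows and columns. Their spectra and distance histograms coincide without any need to compute them.

**Selection without a certificate.** The signal acts as a scalar on the plane spanned by each altered column and the column it replaces. This one property matches the binary Bayes errors and gives the signal and both coding metrics common eigenvectors. Neither perturbation theory nor machine computation is needed.

**Normalization without concentration.** A two-variable identity replaces the Gaussian concentration argument that bounds the Bayes improvement.

We also prove the two background statements that connect codes to risks, so no result of the source paper is assumed. Beyond elementary linear algebra and probability, we use only the Eckart–Young theorem.

### 1.1 Related work

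**The original separation.** The model, Proposition 1, and Theorems 2 and 4 are due to Anonymous (2027), and we keep their numbering. We know of no other proof of Theorem 4. From that paper we retain the derivations of the population fit and the risk formula, the Hadamard lifting of an eight-class example with $r$ active groups, and the division of the full width into a signal part and a perturbation part. The base codes, the signal, and their spectral analysis are new here.

**Assigning codewords to classes.** Dietterich & Bakiri (1995) found no significant effect from randomly reassigning codewords. Evron et al. (2023) showed that permuting the rows of a fixed code can change accuracy substantially, and traced the change to the difficulty of the induced binary tasks. We likewise use permutations to hold code geometry fixed. In our example, the binary Bayes errors are held fixed as well.

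**Regression and Gaussian maxima.** The population fit is classical reduced-rank regression (Eckart & Young, 1936; Izenman, 1975). Lemma 3 uses the familiar isometry between the $\ell_1$ and $\ell_\infty$ planes, and we claim no novelty for it. Finer comparisons of expected Gaussian maxima appear in Kabluchko et al. (2015).

## 2 PROBLEM FORMULATION

**Codes.** We consider matrices $M\in\{-1,+1\}^{C\times(C-1)}$ that are *balanced*, meaning $M^\top\mathbf 1=0$, and have *full centered span*, meaning $\operatorname{rank}M=C-1$. Then $MM^\dagger=H_C:=I_C-\mathbf 1\mathbf 1^\top/C$. Class $y$ has target $z_y=M^\top e_y$, where $e_y$ is a coordinate vector. The *coding metric* is $K_M=MM^\top$.

**The spherical affine model.** For $A=[a_1,\dots,a_C]\in\mathbb R^{d\times C}$, let
$$U\sim\mathrm{Unif}(\sqrt d\,\mathbb S^{d-1}),\qquad \Pr(Y=c\mid U)=\frac1C+a_c^\top U .$$
This posterior is *valid* if $A\mathbf 1=0$ and $\sqrt d\,\max_c\|a_c\|\le 1/C$.

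**Training and decoding.** At rank $r$, the learner minimizes $\mathbb E\|z_Y-\Theta^\top U\|^2$ subject to $\operatorname{rank}\Theta\le r$. It predicts the index of the largest coordinate of $(\Theta M^\dagger)^\top u$, taking the smallest index at ties. Its error probability is $R(M,r)$. For an orthogonal projector $P$, let $R(P)$ be the error probability of $h_P(u)=\arg\max_c a_c^\top Pu$. The Bayes risk is $R^*=R(I_d)$.

**Proposition 1.** *Let $M$ be balanced with full centered span, and let the posterior be valid.*

1. *If the $r$-th largest eigenvalue of $AK_MA^\top$ exceeds the next one, the fit is unique and $R(M,r)=R(P)$, where $P$ projects onto the leading $r$-dimensional eigenspace.*
2. *At every feasible rank $k\ge C-1$, we have $R(M,k)=R^*$.*
3. *The binary task given by a column $m_j$ of $M$ has Bayes error $\frac12-\frac12\|Am_j\|\,\mathbb E|U_1|$.*

*Proof.* See Appendix A.1. □

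## 3 GEOMETRIC ANALYSIS

Let $G\sim\mathcal N(0,I_d)$, $\kappa_d=\sqrt d/\mathbb E\|G\|$, and $\mathcal V=\operatorname{conv}\{a_1,\dots,a_C\}$. The Gaussian width of the projected polytope is
$$w(P\mathcal V)=\mathbb E\max_c\,(A^\top PG)_c .$$

**Theorem 2 (Risk and width).** *For every orthogonal projector $P$, the rule $h_P$ is optimal among rules that depend only on $PU$, and*
$$R(P)=1-\frac1C-\kappa_d\,w(P\mathcal V).\tag{1}$$
*Hence $R(P)-R^*=\kappa_d[w(\mathcal V)-w(P\mathcal V)]$. This difference vanishes exactly when $(I-P)(a_c-a_j)=0$ for all $c,j$, or equivalently when $PA=A$.*

*Proof.* See Appendix A.2. □

We measure widths in units of $\alpha_n=\mathbb E\max_{j\le n}|Z_j|$, where the $Z_j$ are independent standard normal variables.

**Lemma 3 (Doubling).** *For every $n\ge1$, we have $\alpha_{2n}\le\sqrt2\,\alpha_n$.*

*Proof.* See Appendix A.3. □

## 4 MATCHED CODES CAN SELECT ORTHOGONAL SUBSPACES

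**Theorem 4 (Matched-code separation).** *Let $r\ge1$, $m=2^{\lceil\log_2r\rceil}$, $C=8m$, and $d=C+2r$. There are distinct balanced codes $M_A,M_B\in\{-1,+1\}^{C\times(C-1)}$ with full centered span, the same singular values, the same row- and column-Hamming-distance histograms, and no columns repeated up to sign, for which the following holds.*

*Whenever $0<\epsilon\le\tau\le1/(C\sqrt{6d})$, there is a valid spherical affine posterior with $C$ distinct class coefficients and $\operatorname{rank}A=C-1$ such that:*

1. *Corresponding binary tasks have equal Bayes errors, all below $1/2$.*
2. *The two rank-$r$ leading eigenspaces are unique and intersect in $\{0\}$.*
3. *The risks satisfy*
$$R(M_A,r)-R(M_B,r)\ \ge\ \frac35\kappa_d\tau\alpha_r\ \ge\ \frac3{35}\Big(1-\frac1C-R^*\Big).\tag{2}$$
4. *Both codes attain $R^*$ at every feasible rank $k\ge C-1$.*

*Proof.* See Appendices B and C. □

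The mechanism is as follows. A Hadamard code weights all class contrasts equally. Altering one column changes the weights only within a plane, where one direction gains the factor $1+\sqrt3/2$. We place a weaker signal on the plane altered by Code A, and none on the plane altered by Code B. We place a stronger signal on a two-class contrast orthogonal to both planes. Code B keeps the stronger signal, while the extra weight makes Code A keep the weaker one.

In this construction the two selected subspaces are orthogonal and do not depend on $\tau$ or $\epsilon$. The risks are
$$R(M_A,r)=1-\frac1C-\frac{\kappa_d\alpha_r}{2}\Big(\frac43\tau+\epsilon\Big),\qquad 
R(M_B,r)=1-\frac1C-\frac{\kappa_d\alpha_r}{\sqrt2}\Big(\frac95\tau+\epsilon\Big).\tag{3}$$

The example also has the stability established for the original one in Corollary 7 of the source paper.

**Corollary 5 (Stability).** *Let $\mathcal L$ be the space of symmetric $C\times C$ matrices $\Gamma$ with $\Gamma\mathbf 1=0$ and $m_{A,j}^\top\Gamma m_{A,j}=m_{B,j}^\top\Gamma m_{B,j}$ for all pairs of corresponding code columns. For each $A$ constructed here, every $\Gamma\in\mathcal L$ sufficiently near $A^\top A$ is the coefficient Gram matrix of a posterior satisfying all conclusions of Theorem 4. For $r\ge2$, the permitted perturbations include couplings between active groups.*

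*Proof.* See Appendix C.4. □

## 5 DISCUSSION AND CONCLUSION

Theorem 4 asserts existence, and our simplification comes from choosing different witnesses. We do not reprove the certificate for the particular matrices in Proposition 6 of the source paper, since the theorem no longer needs it. The parameters keep their roles: $\tau$ scales the signal, and $\epsilon$ scales a centered isotropic perturbation. Our signal has three dimensions per active group instead of two, and it shares its input coordinates with the perturbation.

The example also sharpens the interpretation of the theorem. Reordering the columns of a code leaves its coding metric unchanged, so our two learners differ only in how one set of codewords is assigned to the classes. No summary invariant under row and column permutations can determine the risk, even when the list of binary Bayes errors is also known.

## REFERENCES

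Erin L. Allwein, Robert E. Schapire, and Yoram Singer. Reducing multiclass to binary: A unifying approach for margin classifiers. *Journal of Machine Learning Research*, 1:113–141, 2000.

Anonymous. Output coding in multiclass classification under shared bottlenecks. Submission to ICLR, 2027.

Thomas G. Dietterich and Ghulum Bakiri. Solving multiclass learning problems via error-correcting output codes. *Journal of Artificial Intelligence Research*, 2:263–286, 1995.

Carl Eckart and Gale Young. The approximation of one matrix by another of lower rank. *Psychometrika*, 1(3):211–218, 1936.

Itay Evron, Ophir Onn, Tamar Weiss Orzech, Hai Azeroual, and Daniel Soudry. The role of codeword-to-class assignments in error-correcting codes: An empirical study. In *AISTATS*, 2023. arXiv:2302.05334.

Alan Julian Izenman. Reduced-rank regression for the multivariate linear model. *Journal of Multivariate Analysis*, 5(2):248–264, 1975.

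Zakhar Kabluchko, Alexander E. Litvak, and Dmitry Zaporozhets. Mean width of regular polytopes and expected maxima of correlated Gaussian variables. arXiv:1511.08479, 2015.

## GUIDE TO THE APPENDIX

Appendix A proves the general facts of Sections 2 and 3. Appendix B constructs the codes. Appendix C constructs the posterior and computes the risks.

## A PROOFS OF THE GENERAL FACTS

### A.1 Proof of Proposition 1

Balance gives $\mathbb E[z_Y\mid U]=(AM)^\top U$. Since $\mathbb E[UU^\top]=I_d$, the training loss equals $\|AM-\Theta\|_F^2$ plus a constant.

The Eckart–Young theorem states that if $\sigma_r(X)>\sigma_{r+1}(X)$, the unique Frobenius-nearest matrix to $X$ of rank at most $r$ is $PX$, where $P$ projects onto the leading $r$-dimensional eigenspace of $XX^\top$. With $X=AM$, this gives $\Theta M^\dagger=PAH_C=PA$, so the classifier is $h_P$. At rank $k\ge C-1$, the minimizer is $AM$ itself, and the classifier is $h_{I_d}$.

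Finally, bit $j$ has conditional mean $(Am_j)^\top U$. Its Bayes error is therefore $\frac12-\frac12\mathbb E|(Am_j)^\top U|$, and rotation invariance gives the stated formula. □

### A.2 Proof of Theorem 2

Put $\varphi(u)=\max_c a_c^\top u$ and $J=2P-I$. The reflection $J$ preserves the law of $U$ and the value of $PU$, and $(U+JU)/2=PU$. Hence $\mathbb E[U\mid PU]=PU$, and
$$\Pr(Y=c\mid PU)=1/C+a_c^\top PU .$$
Thus $h_P$ is optimal given $PU$, with success probability $1/C+\mathbb E\varphi(PU)$. The vector $\sqrt d\,G/\|G\|$ has the law of $U$ and is independent of $\|G\|$. By homogeneity, $\mathbb E\varphi(PU)=\kappa_d\mathbb E\varphi(PG)$, which proves (1).

For the equality case, write
$$R(P)-R^*=\mathbb E\big[\tfrac12\varphi(U)+\tfrac12\varphi(JU)-\varphi(PU)\big].$$
The integrand is continuous, and it is nonnegative by convexity. If its mean is zero, it vanishes on the whole sphere. At $u\in\ker P$, it equals $\frac12(\max_c a_c^\top u-\min_c a_c^\top u)$, so every $a_c-a_j$ is orthogonal to $\ker P$. This condition implies $PA=A$, because $a_c=\frac1C\sum_j(a_c-a_j)$. In turn, $PA=A$ implies $h_P=h_{I_d}$ and $R(P)=R^*$. □

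### A.3 Proof of Lemma 3

For $j\le n$, put $Z_j^\pm=(Z_{2j-1}\pm Z_{2j})/\sqrt2$. These variables are independent and standard normal, and
$$\max(|Z_{2j-1}|,|Z_{2j}|)=(|Z_j^+|+|Z_j^-|)/\sqrt2 .$$
Maximizing over $j$ and taking expectations gives $\alpha_{2n}\le2\alpha_n/\sqrt2$. □

## B THE CODES AND THEIR IDENTITIES

### B.1 Two alterations of one Hadamard matrix

Index eight classes by $x=x_1x_2x_3\in\mathbb F_2^3$. Let $F=((-1)^{x\cdot y})_{x,y\in\mathbb F_2^3}$ be the Sylvester Hadamard matrix. Its first column is $\mathbf 1$, its other columns are balanced, and $FF^\top=8I$. Two of its columns are $\chi_A(x)=(-1)^{x_1}$ and $\chi_B(x)=(-1)^{x_2}$.

Form $F_A$ from $F$ by exchanging the entries $010$ and $110$ of column $\chi_A$, and call the new column $\psi_A$. Form $F_B$ from $F$ by exchanging the entries $101$ and $111$ of column $\chi_B$, and call the new column $\psi_B$. The following table lists these vectors and defines three more.

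$$\begin{array}{c|rrrrrrrr}
x&000&001&010&011&100&101&110&111\\\hline
\chi_A&1&1&1&1&-1&-1&-1&-1\\
\psi_A&1&1&-1&1&-1&-1&1&-1\\
\chi_B&1&1&-1&-1&1&1&-1&-1\\
\psi_B&1&1&-1&-1&1&-1&-1&1\\\hline
\sqrt6\,p=(\psi_A+\chi_A)/2&1&1&0&1&-1&-1&0&-1\\
\sqrt2\,q=(\psi_A-\chi_A)/2&0&0&-1&0&0&0&1&0\\
\sqrt2\,s&1&-1&0&0&0&0&0&0
\end{array}$$

From the table, $p,q,s$ are orthonormal, and each is orthogonal to $\mathbf 1$, $\chi_B$, and $\psi_B$. Put $v_\pm=(p\pm q)/\sqrt2$. The largest and smallest entries of each of $v_+$ and $v_-$ are $\pm1/2$. Those of $s$ are $\pm1/\sqrt2$. Since each alteration replaces one column,
$$\begin{aligned}
F_AF_A^\top&=8I+\psi_A\psi_A^\top-\chi_A\chi_A^\top=8I+4\sqrt3\,(v_+v_+^\top-v_-v_-^\top),\\
F_BF_B^\top&=8I+\psi_B\psi_B^\top-\chi_B\chi_B^\top .
\end{aligned}\tag{4}$$

The invertible linear map $L(x)=(x_2,x_1,x_2+x_3)$ sends $010$ to $101$ and $110$ to $111$. Therefore $\chi_B\circ L=\chi_A$ and $\psi_B\circ L=\psi_A$. Composition with $L$ permutes the columns of $F$ and fixes the constant one. Hence $F_A$ and $F_B$ agree up to a row permutation and a column permutation that fixes the first column. By the first line of (4), both matrices $F_XF_X^\top$, $X\in\{A,B\}$, have all their eigenvalues in $(0,16)$.

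### B.2 Lifting to $8m$ classes

Let $S$ be the $m\times m$ Sylvester Hadamard matrix, with $S=(1)$ when $m=1$. Define $M_X$ to be $F_X\otimes S$ with its first, constant column deleted.

Every remaining column has a balanced tensor factor, so it is balanced. The matrix $F_X\otimes S$ is invertible, so these $C-1$ columns are independent. In particular, no two agree up to sign. The codes are distinct because $\psi_A\ne\chi_A$. The permutations of Appendix B.1, tensored with $I_m$, carry one code to the other. Their singular values and both distance histograms therefore agree. This proves all the assertions of Theorem 4 about the codes alone.

Since $SS^\top=mI_m$, the coding metrics satisfy
$$K_X:=M_XM_X^\top=m\,F_XF_X^\top\otimes I_m-\mathbf 1\mathbf 1^\top\ \preceq\ 2C\,I_C .\tag{5}$$

## C PROOF OF THEOREM 4

### C.1 The posterior and the binary tasks

Let $D=\sum_{t\le r}e_te_t^\top\in\mathbb R^{m\times m}$ mark the $r$ active groups. Define
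$$T=\frac43\,(v_+v_+^\top+v_-v_-^\top)+\frac95\,ss^\top,\qquad A=\tau\,T\otimes D+\epsilon H_C .\tag{6}$$
We append $2r$ zero rows to obtain a $d\times C$ matrix. These rows affect no norm or width and add only zero eigenvalues to $AK_XA^\top$. We therefore calculate with the symmetric $C\times C$ matrix in (6), and with $G\sim\mathcal N(0,I_C)$.

**Rank and validity.** We have $A\mathbf 1=0$ and $A\succeq\epsilon H_C$, so $\ker A=\operatorname{span}(\mathbf 1)$. Thus $A$ has rank $C-1$, its columns are distinct, and it annihilates no code column. Column $x$ of $T$ has squared norm
$$\tfrac{16}{9}(p_x^2+q_x^2)+\tfrac{81}{25}s_x^2\ \le\ \max\big\{\tfrac89,\ \tfrac8{27}+\tfrac{81}{50}\big\}<2 .$$
Hence $\|a_c\|\le\sqrt2\,\tau+\epsilon<\sqrt6\,\tau\le1/(C\sqrt d)$, and the posterior is valid.

**Bit matching.** Corresponding columns of the two codes either coincide or form a pair $\{\chi_X\otimes g,\ \psi_X\otimes g\}$, where $g$ is a column of $S$. The matrix $T$ multiplies $\chi_X$ and $\psi_X$ by the same scalar $\theta_X$, namely $\theta_A=4/3$ and $\theta_B=0$. For either $z\in\{\chi_X,\psi_X\}$,
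$$\|A(z\otimes g)\|=\sqrt8\,\|(\theta_X\tau D+\epsilon I_m)g\| .$$
Corresponding bit norms are thus equal, and all bit norms are positive. Proposition 1 now gives conclusions 1 and 4.

### C.2 The selected directions

Put $a=\frac43\tau+\epsilon$ and $b=\frac95\tau+\epsilon$. For $t\le r$, the vectors $v_\pm\otimes e_t$ are eigenvectors of $A$ with eigenvalue $a$, and $s\otimes e_t$ is one with eigenvalue $b$. By (4) and (5), these $3r$ orthonormal vectors are also eigenvectors of both coding metrics. We obtain the following eigenvalues.

$$\begin{array}{c|ccc}
&v_+\otimes e_t&v_-\otimes e_t&s\otimes e_t\\\hline
AK_AA^\top/C&\big(1+\frac{\sqrt3}2\big)a^2&\big(1-\frac{\sqrt3}2\big)a^2&b^2\\[2pt]
AK_BA^\top/C&a^2&a^2&b^2
\end{array}$$

On the orthogonal complement of these vectors, $A$ agrees with $\epsilon H_C$. By (5), all remaining eigenvalues of $AK_XA^\top/C$ are at most $2\epsilon^2$. Since $2\epsilon<a<b<\frac{27}{20}a$ and $(27/20)^2=1.8225<1+\sqrt3/2$,
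$$2\epsilon^2<a^2<b^2<\Big(1+\frac{\sqrt3}2\Big)a^2 .$$
For each code, the largest eigenvalue therefore has multiplicity exactly $r$. The selected projectors are uniquely determined:
$$P_A=v_+v_+^\top\otimes D,\qquad P_B=ss^\top\otimes D .$$
Their ranges are orthogonal, which proves conclusion 2.

### C.3 The risk gap and the Bayes improvement

For any unit vector $z\in\mathbb R^8$,
$$(zz^\top\otimes D)\,G=\sum_{t\le r}Z_t\,z\otimes e_t ,$$
where the $Z_t=(z\otimes e_t)^\top G$ are independent standard normal variables. If the largest and smallest entries of $z$ are $\pm\beta$, the largest coordinate of this vector is $\beta\max_{t\le r}|Z_t|$. Thus
$$\mathbb E\max_c\big[(zz^\top\otimes D)\,G\big]_c=\beta\,\alpha_r .\tag{7}$$

**The gap.** We have $A^\top P_A=aP_A$ and $A^\top P_B=bP_B$. Equation (7) gives $w(P_A\mathcal V)=a\alpha_r/2$ and $w(P_B\mathcal V)=b\alpha_r/\sqrt2$. Proposition 1 and (1) then yield the risks in (3). Moreover,
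$$\frac b{\sqrt2}-\frac a2>\Big(\frac9{5\sqrt2}-\frac23\Big)\tau>\frac35\tau,$$
where the last inequality is $27>19\sqrt2$, or $729>722$. This proves the first inequality in (2).

**The Bayes improvement.** Since $C<16r$, four applications of Lemma 3 give
$$\mathbb E\max_c(H_CG)_c=\mathbb E\max_cG_c\le\alpha_{16r}\le4\alpha_r .$$
The maximum of a sum is at most the sum of the maxima. Applying (7) to the three terms of $T$ in (6), we obtain
$$w(\mathcal V)\le\Big(\frac23+\frac23+\frac9{5\sqrt2}\Big)\tau\alpha_r+4\epsilon\alpha_r<7\tau\alpha_r .$$
By (1), $1-1/C-R^*=\kappa_dw(\mathcal V)<7\kappa_d\tau\alpha_r$. This proves the second inequality in (2) and completes the proof of Theorem 4. □

### C.4 Proof of Corollary 5

Every $\Gamma\in\mathcal L$ near $A^\top A$ is positive definite on $\mathbf 1^\perp$. Take its positive semidefinite square root, padded with zero rows, as the coefficient matrix. This matrix has kernel $\operatorname{span}(\mathbf 1)$ and matched bit norms. It depends continuously on $\Gamma$ and equals $A$ at $\Gamma=A^\top A$.

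At $A$, the validity bound and both inequalities in (2) are strict, both eigengaps are positive, and $\|P_AP_B\|_{\mathrm{op}}=0$. Widths and spectral projectors with a positive gap vary continuously. Hence the strict inequalities persist nearby, and $\|P_AP_B\|_{\mathrm{op}}<1$ keeps the intersection trivial. Proposition 1 supplies the remaining conclusions.

For $r\ge2$, the matrix $ss^\top\otimes(e_1e_2^\top+e_2e_1^\top)$ couples the first two active groups. It lies in $\mathcal L$ because $s$ is orthogonal to $\mathbf 1,\chi_A,\psi_A,\chi_B,\psi_B$. Any sufficiently small multiple of it is therefore a permitted perturbation. □
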